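# Global Guarantees for Uncorrected Off-Policy Actor-Critic, and the Computational Threshold It Attains

Claude

*Autonomous unpublished manuscript*

## Abstract

The Off-PAC algorithm follows an approximate gradient that ignores the difference between the state distributions of the behavior and target policies. Its authors suggested that this should be harmless when the policy representation is local or the return is myopic, but they withdrew their guarantees beyond the tabular case. We prove a global form of both suggestions for policies that are affine in their weights: the loss of every fixed point is at most a constant times the smallest loss in the class. For smooth transitions, at every discount, the constant tends to one as the features become local. For arbitrary features it is $1/(1-\gamma\rho)$, where $\rho<1/\gamma$ bounds the importance ratios. The incremental algorithm attains these bounds on a single trajectory, and with $\lambda=1$ it needs no accuracy from its critic.

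The myopic guarantee is sharp. Improving its constant is NP-hard. Whenever $\gamma\rho>1$, learning is hard even if the class contains an optimal policy. This holds unconditionally for statistical-query algorithms, and for all algorithms under the sparse noisy parity conjecture. Off-PAC therefore reaches a computational threshold at $\gamma\rho=1$, whereas the exact gradient can be trapped as soon as $\gamma\rho>1/2$.

---

An off-policy actor-critic improves one policy using data from another. The first such method, Off-PAC (Degris, White & Sutton, 2012), weights each state by how often the behavior policy visits it. The resulting direction, now called the *semi-gradient*, is not the gradient of the objective. It nevertheless underlies many practical algorithms, beginning with the deterministic policy gradient (Silver et al., 2014).

Degris et al. expected the semi-gradient to find the right solutions in two situations: when each weight affects few states, and when the discount is small. Their errata restrict the theory to tabular policies. Since then, counterexamples have been found and the gradient has been corrected with emphatic weightings or density ratios (Imani et al., 2018; Liu et al., 2019). Corrected methods have stationarity guarantees (Maei, 2018; Zhang et al., 2020). The uncorrected update is globally optimal in the tabular case (Laroche & Tachet des Combes, 2021; Zhang et al., 2022). Graves et al. (2023) observed that the weighting is irrelevant at points where every per-state gradient vanishes.

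Global guarantees with function approximation usually require the class to approximate the greedy policy, or the advantages, of every policy encountered (Scherrer & Geist, 2014; Agarwal et al., 2021; Russo, 2023; Bhandari & Russo, 2024; Li, Zhang & Jiang, 2026). One would prefer to assume only that the class contains one good policy. Under that assumption, sample complexity can be superpolynomial in the horizon even with exploratory resets (Li, 2026; see also Krishnamurthy et al., 2025). Some further condition is therefore needed.

The first contribution of this paper is such a condition. The features need only be able to bracket the emphatic weighting of one good policy, and the algorithm never has to estimate that weighting. The resulting bound is an actor's counterpart of the approximation bound for temporal-difference learning (Tsitsiklis & Van Roy, 1997). It covers local representations and myopic returns. For state aggregation with a quit action, the condition is also necessary.

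The second contribution is a convergence proof for the incremental algorithm. It allows every trace parameter, Markov noise, and traces of infinite variance.

The third contribution is a pair of hardness results that match the myopic guarantee in both its constant and its range. Computational gaps were known for value-based learning (Kane et al., 2022). To our knowledge, this is the first sharp computational threshold in the discount for policy search.

The closest earlier arguments are those for policy search by dynamic programming (Bagnell et al., 2003; Scherrer, 2014) and no-regret policy iteration (Ross & Bagnell, 2014). Both optimize action values under a fixed state distribution. The latter pays an additive error for the distance between that distribution and the comparator's, and our bounds have no such term. The error recursion of the former contracts in the myopic case, which gives a batch method with a nonstationary output. Our positive results concern the stationary policies learned by Off-PAC itself.

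## 1. Notation and Problem Setting

We consider a finite Markov decision process with transition probabilities $P(s'|s,a)$, rewards in $[-1,1]$, and a termination function $\gamma(s)\in[0,1]$. Data come from a behavior policy with $b(a|s)\ge b_{\min}>0$. Its transition matrix $M$ is irreducible and aperiodic, with stationary distribution $d^b$. We write
$$\langle f\rangle=\sum_s d^b(s)f(s),\qquad \tau=\max_s\sum_{k\ge0}\|M^k(s,\cdot)-d^b\|_1 .$$

For a policy $\pi$, let $r_\pi$ be its expected reward and let $P_\pi(s,s')=\sum_a\pi(a|s)P(s'|s,a)\gamma(s')$. We assume $\|\sum_kP_\pi^k\|_\infty\le H$ for all $\pi$. The value function is $V^\pi=\sum_kP_\pi^kr_\pi$, the action values are $Q^\pi$, and the objective is $J(\pi)=\langle V^\pi\rangle$.

Each state has a compact convex set of *admissible* action distributions. Unless stated otherwise, all distributions are admissible. Let $V^*$ be the optimal value function among admissible policies. The *loss* of a policy is
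$$L(\pi)=\langle V^*-V^\pi\rangle .$$

The actor has nonzero features $x_1,\dots,x_n\ge0$ with $\sum_jx_j(s)=1$. Its policy is
$$\pi_u(a|s)=\sum_{j=1}^n x_j(s)\,p_j(a|s;u_j),\qquad u\in\mathcal U=\mathcal U_1\times\dots\times\mathcal U_n. \tag{1}$$
Each $\mathcal U_j$ is compact and convex, and $p_j(\cdot|s;u_j)$ is an admissible distribution that is affine in $u_j$.

Taking $p_j(\cdot|s;u_j)=u_j$ gives state aggregation, normalized tile coding and normalized radial basis functions. Taking $n=1$ gives an arbitrary convex class, such as all mixtures of a set of controllers. We write $V^u,Q^u,P_u,L(u)$ for the quantities belonging to $\pi_u$.

Finally, define
$$(P_u^\dagger f)(s')=\frac1{d^b(s')}\sum_s d^b(s)f(s)P_u(s,s'),$$
so that $\langle f\,P_ug\rangle=\langle (P_u^\dagger f)\,g\rangle$. The *emphasis* of $u$ is the solution of
$$m_u=1+P_u^\dagger m_u .$$
It satisfies $m_u\ge1$ and $\langle m_u\rangle\le H$. The exact gradient of $J$ weights state $s$ by $d^b(s)m_u(s)$ (Imani et al., 2018).

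## 2. The Off-PAC Algorithm

We first recall the update, then bound the loss of its fixed points, and then compare it with the exact gradient.

### 2.1 The Actor

Let $\hat V_t$ be the critic's estimate at time $t$. Put $\gamma_t=\gamma(s_t)$, $\rho_t=\pi_{u_t}(a_t|s_t)/b(a_t|s_t)$ and $\phi_t=\nabla_u\pi_u(a_t|s_t)/b(a_t|s_t)$. Starting from $e_0=0$, the actor of Degris et al. computes
$$
\begin{aligned}
\delta_t&=r_{t+1}+\gamma_{t+1}\hat V_t(s_{t+1})-\hat V_t(s_t),\\
e_t&=\phi_t+\lambda\gamma_t\rho_te_{t-1},\\
u_{t+1}&=\Gamma(u_t+\alpha_t\delta_te_t),
\end{aligned} \tag{2}
$$
where $\Gamma$ is the Euclidean projection onto $\mathcal U$. The direction it estimates is the semi-gradient
$$g(u)=\sum_sd^b(s)\sum_a\nabla_u\pi_u(a|s)\,Q^u(s,a).$$
Write $g_j$ for the block of $g$ that belongs to $u_j$. We call $u$ a *fixed point* if $g_j(u)\cdot(v_j-u_j)\le0$ for every $j$ and every $v_j\in\mathcal U_j$. Fixed points exist by Brouwer's theorem.

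### 2.2 A Global Off-policy Policy-gradient Theorem

Give each feature a weight $w_j\ge0$. Let $w^-(s)$ and $w^+(s)$ be the smallest and largest weights among the features active in $s$. We call $w$ a *certificate* for $\bar u\in\mathcal U$ if
$$w^-\ \ge\ 1+P_{\bar u}^\dagger w^+ . \tag{3}$$
This is the emphasis equation of $\bar u$, relaxed to an inequality that the features can express. The *factor* of the certificate is $K=\max_s w^+(s)/m_{\bar u}(s)$.

**Theorem 1 (Global Policy-Gradient Theorem).** *If $\bar u$ has a certificate $w$ with factor $K$, then for every $u\in\mathcal U$,*
$$\sum_jw_j\,g_j(u)\cdot(\bar u_j-u_j)\ \ge\ L(u)-K\,L(\bar u). \tag{4}$$
*In particular, every fixed point satisfies $L(u)\le K\,L(\bar u)$.*

(Proof in Appendix A.1.)

The algorithm does not need to know $w$. Multiplying a block of the semi-gradient by a nonnegative number preserves the fixed-point condition. Thus every reweighting of states that the features can express is already accounted for.

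**Corollary 1 (Local and Myopic Cases).**

*(a) If $m_{\bar u}$ varies by at most $\omega<1$ on the support of each feature, then $\bar u$ has a certificate with $K\le1/(1-\omega)$.*

*(b) Suppose that for every $s,a$, the function $s'\mapsto\gamma(s')P(s'|s,a)/d^b(s')$ varies by at most $\eta<1/H$ on the support of each feature. Then (a) holds for every $\bar u$ with $\omega=H\eta$, and every fixed point satisfies*
$$L(u)\le\frac{\min_{\bar u}L(\bar u)}{1-H\eta}.$$

*(c) Suppose that on every possible transition,*
$$\gamma(s')\,\pi_{\bar u}(a|s)/b(a|s)\le\beta<1. \tag{5}$$
*Then $w_j=1/(1-\beta)$ is a certificate for $\bar u$, with $K\le1/(1-\beta)$, for any features.*

Part (b) holds at every discount. If the transition density relative to $d^b$, times $\gamma$, is Lipschitz in the next state, then $\eta$ is proportional to the tile width. Nothing is assumed about the smoothness of rewards or values.

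Part (c) applies to every convex class when the behavior is uniform over $q$ actions and $\gamma<1/q$. It also covers some long horizons. In an optimal stopping problem with any discount $\gamma<1$, let the behavior continue with probability $(1+\gamma)/2$. Stopping terminates the return, so (5) holds and $K\le(1+\gamma)/(1-\gamma)$.

If $b$ is in the class and $\gamma$ is constant, then $m_b$ is constant and (a) gives $J(u)\ge J(b)$. This recovers the improvement property used by Cheng et al. (2022).

The next result shows that certificates are not an artifact of the proof. Call an action *quit* if it always leads to a state with $\gamma=0$.

**Theorem 2 (Necessity).** *Suppose the features are the indicators of a partition, each cell has a freely chosen action distribution, and there is a quit action. Let $\pi_{\bar u}$ be deterministic and never quit. The following are equivalent:*

1. *$\bar u$ has a certificate.*
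2. *For every reward function under which $\bar u$ is optimal, every fixed point is optimal.*

(Proof in Appendix A.1.)

### 2.3 Comparison with the Exact Gradient

The exact gradient uses the emphasis of the current policy. What matters in Theorem 1 is the emphasis of the policy one hopes to reach. The correction can therefore hurt.

**Proposition 1.** *Suppose the class contains an optimal policy and all its policies satisfy (5). If $\beta<1/2$, every stationary point of $J$ over $\mathcal U$ is optimal. For every $\beta\in(1/2,1)$, there is such a problem with a single weight in which $J$ has a strict local maximum of positive loss.*

(Proof in Appendix A.1.)

In the same problems, every fixed point of Off-PAC is optimal.

## 3. Convergence Analysis

We make three assumptions.

**(A1)** There are $p\in(1,2]$ and $\kappa<1$ such that, for all $s$ and $u$,
$$\sum_{a,s'}b(a|s)P(s'|s,a)\left(\frac{\lambda\gamma(s')\pi_u(a|s)}{b(a|s)}\right)^p\le\kappa^p .$$

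**(A2)** The estimate $\hat V_t$ is determined by the history before $a_t$ is drawn, and $|\hat V_t|\le V_{\max}$.

**(A3)** The step sizes are deterministic, with $1\ge\alpha_1\ge\alpha_2\ge\dots>0$.

**Remark 1:** For a constant $\gamma<1$, (A1) always holds with $p$ close enough to one, because its left side is at most $\gamma^pb_{\min}^{1-p}$. If the whole class satisfies (5), it holds with $p=2$.

The critic enters through
$$\xi_t=\|e_t\|\Big(\lambda\|\hat V_{t+1}-\hat V_t\|_\infty+(1-\lambda)\,\big|\hat V_t(s_{t+1})-V^{u_t}(s_{t+1})\big|\Big).$$

**Theorem 3 (Convergence of Off-PAC).** *Assume (A1)–(A3), and let $\bar u$ have a certificate $w$ with factor $K$. From any initial state and weights, and for every $T$, the iterates (2) satisfy*
$$\sum_{t\le T}\alpha_t\,\big(\mathrm E\,L(u_t)-K L(\bar u)\big)\le C\Big(1+\sum_{t\le T}\alpha_t^p+\sum_{t\le T}\alpha_t\mathrm E\,\xi_t\Big). \tag{6}$$
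*Here $C$ is a fixed polynomial in $H$, $\tau$, $V_{\max}$, $1/b_{\min}$, $1/(1-\kappa)$, $\max_jw_j$, the diameter of $\mathcal U$, and a bound $\Phi$ on $\|\phi_t\|$.*

*If, in addition, $L(\bar u)=0$, $\sum_t\alpha_t=\infty$, and the right side of (6) stays bounded, then $L(u_t)\to0$ with probability one.*

**Proof Sketch:** We track the $w$-weighted distance to $\bar u$. The trace makes a $\lambda$ fraction of the critic's error telescope, and the Poisson equation does the same for the Markov noise. What remains is the left side of (4). The projection controls the occasional very large trace. The full proof is in Appendix A.2.

With the constant step size $T^{-1/p}$, the bound becomes
$$\frac1T\sum_{t\le T}\mathrm E\,L(u_t)\le K\,L(\bar u)+C\Big(2T^{-(1-1/p)}+\frac1T\sum_{t\le T}\mathrm E\,\xi_t\Big). \tag{7}$$

**Remark 2:** When $\lambda=1$, the critic need only change slowly. A fixed critic, such as $\hat V=0$, gives $\xi_t=0$. Consider instead a linear GTD(1) critic with bounded features, projected onto a bounded convex set, with step size $\alpha_t$. Its trace $e^v_t$ has bounded $p$-th moment by the argument used for $e_t$. Its change in one step is $O((\alpha_t\|e^v_t\|)^{p-1})$. Hölder's inequality then gives $\mathrm E\,\xi_t=O(\alpha_t^{p-1})$, so the rate is unchanged, however poorly its features fit the value function.

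## 4. Hardness Results

This section shows that the myopic guarantee cannot be improved by replacing Off-PAC with another efficient algorithm. We begin with the constant.

**Theorem 4 (Optimality of the Factor).** *Let $0<\beta<1$ and $1\le K<1/(1-\beta)$. Given the complete model of a two-action problem with uniform behavior and a class satisfying (5), it is NP-hard to find $u$ with $L(u)\le K\min_{\bar u}L(\bar u)$.*

(Proof in Appendix A.3.)

We now turn to the range. Fix $q\ge2$ actions, a constant discount $\gamma<1$, and $1<\rho\le q$. Let $\mathcal F_n$ be the family of problems with these properties:

- The behavior is uniform.
- A distribution is admissible if no action has probability above $\rho/q$. For $\rho=q$ this is no restriction.
- The states are partitioned into $n$ cells, and the actor has one freely chosen admissible distribution per cell.
- The class contains an optimal policy.

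If $\gamma\rho<1$, then by (7), a uniformly chosen iterate of Off-PAC with $\lambda=1$ has expected loss at most $\varepsilon$ after $\mathrm{poly}(n,\tau)/\varepsilon^2$ steps.

The family is statistically easy for every fixed $\gamma$ and $\rho$. Importance-weighted returns truncated after $O(\log(1/\varepsilon))$ steps are bounded by $\mathrm{poly}(1/\varepsilon)$. Exhaustive search over a cover of $\mathcal U$ therefore needs only $\mathrm{poly}(n,\tau,1/\varepsilon)$ transitions, as in Kearns et al. (2000).

We use two standard notions of computational hardness.

A *statistical query* (Kearns, 1998) asks for the stationary expectation, under $b$, of a $[-1,1]$-valued function of consecutive transitions. The answer may be any number within a stated tolerance. This models algorithms that work from expected updates.

A *$k$-sparse equation* about a secret $\theta\in\mathbb Z_q^n$ has independent uniform indices $o_1,\dots,o_k$, independent uniform nonzero coefficients $c_1,\dots,c_k$, and a label. The label equals $\sum_ic_i\theta_{o_i}$ with probability $1/2$ and is uniform otherwise.

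For prime $q$, the *sparse noisy parity conjecture* says that for every $D$ there is a $k\ge2$ with the following property. No polynomial-time algorithm distinguishes, with constant advantage, $n^D$ such equations about a uniform secret from equations with uniform labels. See Feige (2002) and Alekhnovich (2003) for its origins with $q=2$, and Dao et al. (2023) for larger fields.

**Theorem 5 (Computational Threshold).** *Let $\gamma\rho>1$. There is $c>0$ such that, for all small enough $\varepsilon$ and all large enough $n$, the family $\mathcal F_n$ contains problems indexed by $\theta\in\mathbb Z_q^n$, with $\tau=O(\log^2(1/\varepsilon))$, that have the following properties.*

*(a) Consider an algorithm making at most $\exp(n^{1/4})$ statistical queries, each on at most $n^{1/4}$ transitions, with tolerance $n^{-c\log(1/\varepsilon)}$. For uniform $\theta$ and suitable valid answers, it finds a policy of loss at most $\varepsilon$ with probability tending to zero as $n\to\infty$.*

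*(b) Suppose $q$ is prime and the sparse noisy parity conjecture holds. For no function $F$ and constant $D_0$ does an algorithm find such a policy with probability $2/3$ in time $F(\varepsilon)n^{D_0}$. This remains true if it chooses its own actions and may output any efficiently computable policy.*

(Proof in Appendix A.4.)

The threshold has a simple source. Reward the agent for $N$ correct actions in a row. This gives each correct action an advantage of about $(\gamma\rho/q)^N$. Under the behavior policy, the low-order correlations that reveal the correct actions have size about $q^{-N}$. When $\gamma\rho>1$, we can subtract all of them from the reward without changing the optimal policy.

## 5. Discussion

Theorem 1 is consistent with the known counterexamples to Off-PAC. It does not say that fixed points maximize $J$ within the class. It bounds their loss by a multiple of the best loss, under a condition that those examples need not satisfy.

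Condition (3) resembles the assumption that a function class represents a density ratio (Uehara et al., 2020). Here the function class consists of the actor's own features, an inequality suffices, and no ratio is learned.

The results have limits. The policy (1) mixes probabilities, whereas the experiments of Degris et al. use a Gibbs policy, which mixes logits. Gradient ascent on a Gibbs policy with shared features can fail even in a bandit problem (Mei et al., 2023), and our theorems do not cover that class. With $\lambda=1$ and $\gamma$ near one, the exponent in (7) is small. A smaller $\lambda$ improves the exponent but brings in the critic's error. Finally, we leave the boundary case $\gamma\rho=1$ open.

## 6. Conclusion

For policies that are affine in their weights, the uncorrected off-policy actor is globally near-optimal whenever its features can bracket the emphasis of one good policy. This includes local representations at every discount and arbitrary convex classes when $\gamma\rho<1$. In the second case, under standard hardness assumptions, no efficient algorithm has a better worst-case factor or a higher threshold.

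## A. Appendix

### A.1 Policy-Gradient Theorems

Let $\ell_u=V^*-V^u$ and $\Delta_u=V^*-r_u-P_uV^*$. Both are nonnegative, and $\ell_u=\Delta_u+P_u\ell_u$. Hence
$$L(u)=\langle\ell_u\rangle=\langle m_u\Delta_u\rangle, \tag{8}$$
which is the performance difference identity (Kakade & Langford, 2002).

**Proof of Theorem 1.** Fix $u$. For an admissible distribution $\nu$ at state $s$, put
$$c(s,\nu)=V^*(s)-\sum_a\nu(a)Q^u(s,a).$$
This is affine in $\nu$. It is nonnegative, by $V^u\le V^*$ and the Bellman optimality equation. Also,
$$c(s,\pi_u)=\ell_u(s),\qquad c(s,\pi_{\bar u})=\Delta_{\bar u}(s)+(P_{\bar u}\ell_u)(s).$$

Because $p_j$ is affine in $u_j$, the left side of (4) equals
$$\sum_sd^b(s)\sum_jw_jx_j(s)\Big[c\big(s,p_j(\cdot|s;u_j)\big)-c\big(s,p_j(\cdot|s;\bar u_j)\big)\Big].$$
Since $c\ge0$, we obtain a lower bound by replacing $w_j$ with $w^-(s)$ in the first term and with $w^+(s)$ in the second. Summing over $j$ with (1), this lower bound is
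$$\langle w^-\ell_u\rangle-\langle w^+(\Delta_{\bar u}+P_{\bar u}\ell_u)\rangle
=\langle(w^--P^\dagger_{\bar u}w^+)\,\ell_u\rangle-\langle w^+\Delta_{\bar u}\rangle .$$
By (3), the first term is at least $L(u)$. By (8) and $w^+\le Km_{\bar u}$, the second is at most $KL(\bar u)$. This proves (4). At a fixed point, the left side of (4) is nonpositive. ∎

**Proof of Corollary 1.** (a) Write $m=m_{\bar u}$. Let $w_j$ be the minimum of $m/(1-\omega)$ over the support of $x_j$. Then $w^+\le m/(1-\omega)$, and
$$w^-\ge\frac{m-\omega}{1-\omega}=1+\frac{P^\dagger_{\bar u}m}{1-\omega}\ge1+P^\dagger_{\bar u}w^+ .$$

(b) The emphasis equation reads
$$m(s')=1+\sum_{s,a}d^b(s)\,m(s)\,\pi_{\bar u}(a|s)\,\frac{\gamma(s')P(s'|s,a)}{d^b(s')}.$$
So $m$ varies by at most $\langle m\rangle\eta\le H\eta$ on each support.

(c) Condition (5) gives $P_{\bar u}\le\beta M$ entrywise. Stationarity of $d^b$ then gives $P^\dagger_{\bar u}1\le\beta$, and (3) follows. The bound on $K$ uses $m_{\bar u}\ge1$. ∎

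**Proof of Theorem 2.** Theorem 1 shows that (1) implies (2).

Suppose there is no certificate, and identify $w$ with a function that is constant on cells. No $w\ge0$ makes $w-P^\dagger_{\bar u}w$ positive in every state, since a multiple of it would be a certificate. By the minimax theorem, there is a nonzero $f\ge0$ such that
$$\langle(w-P^\dagger_{\bar u}w)f\rangle=\langle w\,(f-P_{\bar u}f)\rangle\le0 \tag{9}$$
for all such $w\ge0$. Scale $f$ so that $f\le1$.

Give reward $0$ to the action of $\pi_{\bar u}$, reward $-f(s)$ to quitting, and reward $-1$ to every other action. Then $V^*=0$ and $\bar u$ is optimal.

The policy that always quits has value $-f$ and loss $\langle f\rangle>0$. Under it, the action of $\pi_{\bar u}$ has advantage $f-P_{\bar u}f$, whose $d^b$-weighted sum over each cell is nonpositive by (9). Every other non-quit action has advantage at most $f-1\le0$. So this policy is a fixed point that is not optimal. ∎

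**A chain.** The following example is used twice. Its states are $0,\dots,N$, with $\gamma(0)=0$ and $\gamma=\beta/2$ elsewhere. The behavior is uniform over two actions. The action *go* moves from $j$ to $j+1$, and from $N$ to $0$. The action *quit* moves to $0$. The only nonzero reward is $-1$, for quitting in state $N$. Thus $V^*=0$, and every policy satisfies (5).

Consider a policy that goes with probability $1$ in states up to $N-2$, with probability $x$ in state $N-1$, and with probability $y$ in state $N$. Its value is $-(1-y)$ at $N$ and $-(\beta/2)^{N-j}x(1-y)$ at $j<N$. Since $d^b(j)=2^{N-j}d^b(N)$, its loss is
$$L=d^b(N)\,(1-y)(1+B_Nx),\qquad B_N=\sum_{i=1}^N\beta^i . \tag{10}$$

**Proof of Proposition 1.** Let $\bar u$ be optimal. Differentiating $V^u=r_u+P_uV^u$ in the direction $\bar u-u$ gives
$$\nabla J(u)\cdot(\bar u-u)=\langle m_u(\ell_u-P_{\bar u}\ell_u)\rangle=\langle(m_u-P^\dagger_{\bar u}m_u)\,\ell_u\rangle .$$
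By (5), $1\le m_u\le1/(1-\beta)$ and $P^\dagger_{\bar u}m_u\le\beta/(1-\beta)$. The derivative is therefore at least $\frac{1-2\beta}{1-\beta}L(u)$, which proves the first claim.

For $\beta>1/2$, use the chain with $x=y=u\in[0,1]$ and $N$ large enough that $B_N>1$. By (10), $L(1)=0$, $L(0)>0$ and $L'(0)>0$. So $u=0$ is a strict local maximum of $J$. ∎

### A.2 Convergence Proof

The proof combines the distance argument for online gradient methods (Zinkevich, 2003) with the Poisson equation (Benveniste et al., 1990). The constant $C$ may change from line to line. Let $\mathrm E_t$ denote expectation given the history before $a_t$ is drawn.

**Traces.** Put $z_t=\lambda\gamma_te_{t-1}$, which is known at time $t$. Then $e_t=\phi_t+\rho_tz_t$ and
$$\|z_{t+1}\|\le\Phi+\lambda\gamma_{t+1}\rho_t\|z_t\|. \tag{11}$$
By (A1) and Minkowski's inequality, $(\mathrm E\|z_t\|^p)^{1/p}\le\Phi/(1-\kappa)$. Hence $\mathrm E\|e_t\|^p\le C$. Since $\delta_t$ and $\mathcal U$ are bounded,
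$$\|u_{t+1}-u_t\|\le C\min(1,\alpha_t\|e_t\|)\le C(\alpha_t\|e_t\|)^{p-1}. \tag{12}$$
The identity $V^u-V^v=(I-P_u)^{-1}\sum_a(\pi_u-\pi_v)Q^v$ shows that $V^u$, $Q^u$ and $L(u)$ are $C$-Lipschitz in $u$.

**The exact part of the update.** Let $y(u)$ have blocks $w_j(\bar u_j-u_j)$, and put $y_t=y(u_t)$. Define
$$G(s,u)=\sum_a\big(\nabla_u\pi_u(a|s)\cdot y(u)\big)\,Q^u(s,a),\qquad \bar G(u)=\langle G(\cdot,u)\rangle .$$
Theorem 1 states that $\bar G(u)\ge L(u)-KL(\bar u)$.

Each $p_j$ sums to one, so $\mathrm E_t[\phi_t\cdot y_t]=0$. Together with $\mathrm E_t\rho_t=1$, this gives
$$\mathrm E_t[e_t\cdot y_t]=z_t\cdot y_t. \tag{13}$$
Let $\delta^\circ_t$ be the TD error with $V^{u_t}$ in place of $\hat V_t$. The Bellman equation gives $\mathrm E_t[\rho_t\delta_t^\circ]=0$. Therefore
$$\mathrm E_t[\delta_t^\circ\,e_t\cdot y_t]=\mathrm E_t[\delta^\circ_t\,\phi_t\cdot y_t]=G(s_t,u_t).$$

Define $h(\cdot,u)=\sum_{k\ge0}\big(M^kG(\cdot,u)-\bar G(u)\big)$. It is bounded by $C$ and is $C$-Lipschitz in $u$. It satisfies
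$$G(s_t,u_t)=\bar G(u_t)+h(s_t,u_t)-\mathrm E_t\,h(s_{t+1},u_t). \tag{14}$$

**The critic's error.** Let $D_t=\hat V_t-V^{u_t}$. Then $\delta_t-\delta^\circ_t=\gamma_{t+1}D_t(s_{t+1})-D_t(s_t)$. Using (13) and $\gamma_{t+1}e_t=z_{t+1}+(1-\lambda)\gamma_{t+1}e_t$, we get
$$
\begin{aligned}
\mathrm E_t[(\delta_t-\delta_t^\circ)\,e_t\cdot y_t]
={}&\mathrm E_t[D_t(s_{t+1})\,z_{t+1}\cdot y_t]-D_t(s_t)\,z_t\cdot y_t\\
&+(1-\lambda)\,\mathrm E_t[\gamma_{t+1}D_t(s_{t+1})\,e_t\cdot y_t].
\end{aligned} \tag{15}
$$

Put $\Psi_t=D_t(s_t)\,z_t\cdot y_t-h(s_t,u_t)$, so that $\mathrm E|\Psi_t|\le C$. The quantity $D_t(s_{t+1})\,z_{t+1}\cdot y_t-h(s_{t+1},u_t)$ differs from $\Psi_{t+1}$ by at most
$$C\lambda\|e_t\|\,\|\hat V_{t+1}-\hat V_t\|_\infty+C(1+\|e_t\|)\,\|u_{t+1}-u_t\| .$$
By (12), the second term has expectation at most $C\alpha_t^{p-1}$. Adding (14) and (15) and taking expectations gives
$$\mathrm E[\delta_t\,e_t\cdot y_t]\ge\mathrm E\,L(u_t)-KL(\bar u)+\mathrm E\Psi_{t+1}-\mathrm E\Psi_t-C\big(\alpha_t^{p-1}+\mathrm E\,\xi_t\big). \tag{16}$$

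**The distance to $\bar u$.** Let $X_t=\sum_jw_j\|u_{t,j}-\bar u_j\|^2$. We claim that
$$X_{t+1}\le X_t-2\alpha_t\delta_t\,e_t\cdot y_t+C(\alpha_t\|e_t\|)^p. \tag{17}$$
The projection acts on each block separately and is nonexpansive. This gives (17) with exponent $2$ in place of $p$, which suffices when $\alpha_t\|e_t\|\le1$. Otherwise (17) holds because $X_{t+1}\le C$ and the middle term has magnitude at most $C\alpha_t\|e_t\|$.

Now take expectations in (17), insert (16), and sum over $t$. The step sizes are nonincreasing, so summation by parts gives $\big|\sum_{t\le T}\alpha_t(\mathrm E\Psi_{t+1}-\mathrm E\Psi_t)\big|\le C$. This proves (6).

**Convergence with probability one.** Under the additional hypotheses, $\sum_t\alpha_tL(u_t)<\infty$ almost surely. Put
$$\zeta_t=\big(\lambda\gamma_{t+1}\rho_t-\mathrm E_t[\lambda\gamma_{t+1}\rho_t]\big)\|z_t\| .$$
These are martingale differences with bounded $p$-th moments. Since $\sum_t\alpha_t^p<\infty$ and $p\le2$, the series $\sum_t\alpha_t\zeta_t$ converges almost surely. Also, $\alpha_t\|z_t\|\to0$ almost surely, because its $p$-th moments are summable.

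By (11) and Jensen's inequality, $\|z_{t+1}\|\le\Phi+\kappa\|z_t\|+\zeta_t$. Multiply by $\alpha_t$, sum from $t_0$ to $t_1$, and use (A3):
$$(1-\kappa)\sum_{t=t_0}^{t_1}\alpha_t\|z_t\|\le\Phi\sum_{t=t_0}^{t_1}\alpha_t+o(1).$$
Here $o(1)$ tends to zero as $t_0\to\infty$, uniformly in $t_1$. With (12), this yields
$$|L(u_{t_1+1})-L(u_{t_0})|\le C\sum_{t=t_0}^{t_1}\alpha_t+o(1).$$

Suppose $L(u_t)>2\varepsilon$ infinitely often. Each late occurrence is then followed by a stretch of total step size at least $\varepsilon/(2C)$ on which $L>\varepsilon$. This contradicts $\sum_t\alpha_tL(u_t)<\infty$. ∎

### A.3 Proof of Theorem 4

A Label Cover instance is a bipartite graph with a map $\sigma_e:\Sigma\to\Sigma$ on each edge $e=(v,v')$. A labeling satisfies $e$ if $\sigma_e$ sends the label of $v$ to the label of $v'$. For every $\delta>0$ there is a finite $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from those in which at most a $\delta$ fraction of the edges can be satisfied (Arora et al., 1998; Raz, 1998).

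Choose $N$ with $B_N>K-1$, and choose $\delta<1-(K-1)/B_N$. For each pair $(e,l)$ of an edge and a label, make a copy of states $1,\dots,N$ of the chain in A.1. The copies share state $0$, from which *go* enters a uniformly random copy.

The weights consist of a distribution $u_v$ over labels for each vertex, and we treat them as a single block. In copy $(e,l)$ with $e=(v,v')$, set
$$1-y=u_v(l),\qquad x=1-u_{v'}(\sigma_e(l)).$$
This policy is affine in $u$.

Let $\mathrm{val}(u)$ be the expected fraction of edges satisfied when labels are drawn independently from $u$. Averaging (10) over the copies gives
$$L(u)=c_0\big(1+B_N(1-\mathrm{val}(u))\big),$$
where $c_0>0$ does not depend on $u$.

For a satisfiable instance the minimum loss is $c_0$, and $L(u)\le Kc_0$ forces $\mathrm{val}(u)>\delta$. For an instance of the other kind, $\mathrm{val}(u)\le\delta$ for every $u$. Computing $\mathrm{val}(u)$ distinguishes the two. ∎

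### A.4 Proof of Theorem 5

**Parameters.** Let $N$ be the largest integer with
$$\frac{\rho-1}{q}(2q)^{-N}\ge2\varepsilon .$$
Put $k=\lfloor c_1N\rfloor$ and $\Lambda=\sum_{i\le k}\binom Niq^i\le(eqN/k)^k$. Because $\gamma\rho>1$, we can fix $c_1>0$ small enough that, for all large $N$,
$$(\gamma\rho)^N\ge9N\Lambda. \tag{18}$$
Both $N$ and $k$ are $\Theta(\log(1/\varepsilon))$.

For $z\in\{0,1\}^N$, define
$$f(z)=q^{-N}\sum_{|A|>k}\ \prod_{i\in A}(qz_i-1),$$
where $A$ ranges over subsets of $\{1,\dots,N\}$. Summing over all subsets would give $\prod_iz_i$. Therefore
$$\Big|f(z)-\prod_iz_i\Big|\le q^{-N}\Lambda\le1. \tag{19}$$

**The problem.** The actions are the elements of $\mathbb Z_q$. At each step a context $o_t$ is drawn uniformly from $\{1,\dots,n\}$. In this section, $z_t$ is $1$ if $a_t=\theta_{o_t}$ and $0$ otherwise.

A timer counts from $0$ up to $N-1$ and then waits. At each step with the timer at $N-1$, a *payout* occurs with probability $1/N$, and the timer then resets to $0$. At a payout the reward is $\pm1$ with mean $2^{-N}f(z_{t-N+1},\dots,z_t)$. All other rewards are zero. Payout times are independent of contexts and actions, and different payouts use disjoint blocks of steps.

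The state consists of the timer, the current context, and the previous $N-1$ context-action pairs. Its cell is the current context.

From any state at time $t$, a payout occurs at step $t+N-1$ with probability at least
$$\frac1N\Big(1-\frac1N\Big)^{N-1}\ge\frac1{3N}.$$
The state after such a payout has a fixed distribution under $b$. Hence $\tau=O(N^2)$. The chain is irreducible and aperiodic.

**The class contains an optimal policy.** Let $\pi^*$ give probability $\rho/q$ to the action $\theta_{o_t}$ and spread the rest evenly. Under $\pi^*$ the future $z$'s are independent with mean $\rho/q$, and all incorrect actions have the same action value.

Changing $z_t$ from $0$ to $1$ affects only payouts at steps $t,\dots,t+N-1$, and at most one of these occurs. The product in (19) never decreases. For a payout at step $t+N-1$, its mean increases by $(\rho/q)^{N-1}$. So in every state, the value of the correct action exceeds that of an incorrect one by at least
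$$2^{-N}\left(\frac{(\gamma\rho/q)^{N-1}}{3N}-2q^{-N}\Lambda\right)\ \ge\ (2q)^{-N},$$
where we used (18) and $\gamma\rho\le q$.

Thus $\pi^*$ is greedy for its own action values among admissible distributions, so it is optimal. The problem therefore belongs to $\mathcal F_n$.

Under $b$, the function $f$ has mean zero, so $J(b)=0$. By (8),
$$J(\pi^*)=L(b)\ge\langle\Delta_b\rangle\ge\frac{\rho-1}q(2q)^{-N}\ge2\varepsilon .$$
Any policy of loss at most $\varepsilon$ must therefore have $J\ge\varepsilon$.

Define the *null problem* by making every payout a fair coin. In the null problem, every policy has $J=0$.

**Part (a).** We use the correlation method for planted problems (Feldman et al., 2015). Consider a stationary window of $W\le n^{1/4}$ transitions. Its likelihood ratio against the null problem is
$$R_\theta=\prod_{\text{payouts}}\big(1+r\,2^{-N}f_\theta\big),$$
where $f_\theta$ is $f$ evaluated on that payout's block with secret $\theta$.

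For two secrets, let $\chi$ be $q$ times the fraction of coordinates on which they agree, minus one. The variables $qz_t-1$ have mean zero and are independent across steps. At a single step, their covariance under the two secrets is $\chi$. Hence
$$\mathrm E[f_\theta f_{\theta'}]=q^{-2N}\sum_{|A|>k}\chi^{|A|},$$
which has magnitude at most $|\chi|^k$ when $|\chi|\le1$. Because the blocks are disjoint,
$$\mathrm E_{\rm null}[R_\theta R_{\theta'}]=\mathrm E\Big[\big(1+4^{-N}\mathrm E[f_\theta f_{\theta'}]\big)^{\#\text{payouts}}\Big].$$
This is always at most $2^W$. It is at most $1+2Wn^{-k/3}$ when $|\chi|\le n^{-1/3}$. For independent uniform secrets, Hoeffding's inequality gives
$$\Pr\big(|\chi|>n^{-1/3}\big)\le2\exp(-2n^{1/3}/q^2).$$

Fix a query. Let $\Theta$ be the set of secrets for which its expectation exceeds the null value by more than $n^{-k/8}$, and let $\mu$ be the fraction of secrets in $\Theta$. If $\mu>0$, the Cauchy–Schwarz inequality gives
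$$n^{-k/4}\le\mathrm E_{\rm null}\Big[\big(\mathrm E_{\theta\in\Theta}R_\theta-1\big)^2\Big]\le2Wn^{-k/3}+\frac{2^{W+1}\exp(-2n^{1/3}/q^2)}{\mu^2}.$$
For $k\ge4$ and large $n$, this forces $\mu\le\exp(-2n^{1/4})$. The same bound holds for deviations below the null value.

Choose $c$ with $c\log(1/\varepsilon)\le k/8$. Fix the algorithm's random choices and answer every query with its null value. These answers are valid for all but an $o(1)$ fraction of secrets, and they produce an output policy $\hat\pi$ that does not depend on $\theta$.

Choose a constant $h$ with $\gamma^h/(1-\gamma)\le\varepsilon/2$. The importance-weighted $h$-step return of $\hat\pi$, divided by $hq^h$, is one more query, and its null value is zero. So for all but an $o(1)$ fraction of secrets,
$$J(\hat\pi)\le hq^hn^{-k/8}+\varepsilon/2<\varepsilon .$$

**Part (b).** Suppose such a learner exists. Let $k_0$ be the sparsity that the conjecture provides for $D=D_0+2$. Fix $\varepsilon$ small enough that $k\ge k_0^2$. We are given $k_0$-sparse equations in $n+1$ unknowns, and we run the following procedure for each of the $q$ guesses of the last unknown.

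By rejection sampling, we obtain equations of sparsity $k_0$ and $k_0-1$ in the first $n$ unknowns, at an expected cost of $O(n)$ given equations each. The shorter ones come from equations whose last index, and no other, is $n+1$.

Every integer in $(k,N]$ is a sum of at most $N$ terms equal to $k_0$ or $k_0-1$. Adding equations therefore produces an equation of any such sparsity. By further randomizing its label, we make the label equal to the true sum with probability exactly $2^{-N}$ and uniform otherwise.

To simulate the environment, draw the payout times in advance. For each payout, draw the support of a uniform vector $\mathbf c\in\mathbb Z_q^N$.

- If the support has size at most $k$, use uniform contexts and a fair coin for the reward.
- Otherwise, take an equation of that sparsity, with label $y$. Use its indices as the contexts on the support, and its coefficients as the nonzero entries of $\mathbf c$. Draw the other contexts uniformly. Once the block's actions $\mathbf a$ are chosen, give a reward $\pm1$ with mean $\cos(2\pi(\mathbf c\cdot\mathbf a-y)/q)$.

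Contexts outside the blocks are uniform. The vector $\mathbf c$ is hidden from the learner and is independent of the block's contexts and actions. We have
$$qz_t-1=\sum_{c\ne0}\exp\big(2\pi \mathrm i\,c\,(a_t-\theta_{o_t})/q\big).$$
So, for genuine equations and the correct guess, the mean reward given the contexts and actions is exactly $2^{-N}f(z)$. For uniform labels, the simulation is the null problem. Both statements hold however the actions are chosen.

Run the learner up to its time bound. Then estimate $J$ of its output to within $\varepsilon/3$, with failure probability at most $1/(100q)$, using a constant number of fresh truncated rollouts from $d^b$. Accept if some guess gives an estimate above $\varepsilon/2$.

Genuine equations are accepted with probability at least $0.6$ for large $n$, and uniform labels with probability at most $0.01$. The procedure takes polynomial time and, with probability $1-o(1)$, uses at most $n^{D_0+2}$ equations. This contradicts the conjecture. ∎
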